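# Optimal Device Scheduling for Constant-Weight Asynchronous Federated Learning: Barriers, Thresholds, and Exact Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (FL), the server often mixes each arriving local model into the global model with a fixed weight $\alpha$. Chang et al. bound the resulting average squared gradient norm for any device schedule and then optimize that bound. We determine what the best schedule achieves, for smooth non-convex losses with bounded dissimilarity, exact local gradients, and a constant, stable learning rate.

With $I$ devices, $G$ aggregations and tuned $\alpha$, the optimal worst-case rate is $G^{-4/5}$ if staleness $I-1$ is allowed, and $G^{-2/3}$ otherwise. If the devices form $C$ equal clusters, each sharing one loss, the optimal exponent is either $1$ or $(2\kappa+2)/(2\kappa+3)$, where $\kappa$ is defined by a problem on equal power sums. For fixed $\alpha$ there is a threshold at $1/C$. Above it, the rate is $G^{-2/3}$ for every staleness. For rational $\alpha\le 1/C$, it is $(\log G)/G$ once staleness and cluster size are large enough multiples of $\log G$. The same laws hold under small concept drift, with the drift in place of $1/G$. The lower bounds apply even to schedules chosen with full knowledge of the losses.

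## I. Introduction

Asynchronous FL lets a server update its model whenever one device reports. The DMA-FL framework of Chang, Hosseinalipour, Chiang and Brinton [1] treats the order of downloads and uploads as a design variable. It encodes this order in a scheduling tensor, bounds a convergence metric $\mathsf{Conv}$ for every tensor, and minimizes the bound together with an energy cost.

When all devices have dissimilarity $\delta$, the bound of [1] is at least $\delta$ for every schedule, and it increases with staleness. We ask how small $\mathsf{Conv}$ itself can be made.

### A. Model Mixing and Scheduling Considerations

Three features of [1] determine the answer.

*1) Constant aggregation weight:* Each upload shrinks the influence of earlier ones by $1-\alpha$. Consecutive uploads therefore never count equally.

*2) Multicast downloads:* One global model may be sent to several devices. Their gradients are then taken at one point, where their differences can cancel. This requires staleness.

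*3) Performance at downloaded models:* $\mathsf{Conv}$ averages over the models that devices receive. The server may pass through poor intermediate models if nobody downloads them.

Together, these features turn scheduling into an arithmetic problem: divide the weights $1,1-\alpha,(1-\alpha)^2,\dots$ as evenly as possible among the data distributions. We prove that this problem governs all schedules, including those with overlapping jobs and out-of-order returns.

## II. Related Work

**Asynchronous FL:** The mixing rule comes from FedAsync [2]. For the different rule that applies stale gradients to the current model, random assignment gives exponent $1/2$ on heterogeneous data [3]. Shuffled assignment gives $2/3$ with exact gradients [4]. Other methods address heterogeneity by storing updates at the server [5], [6]. We keep the rule of [1], [2].

**Data and client ordering:** Random reshuffling [7], gradient balancing [8] and sequential FL [9] have exponent $2/3$ on smooth non-convex losses with exact gradients. The closest lower bounds, by Rajput et al. [10] and Cha et al. [11], show that choosing the permutations does not improve the exponent of reshuffling on strongly convex problems. They concern zero staleness. We show that stale mixing exceeds exponent $2/3$, and we find its limit. One of our schedules borrows the order reversal of FlipFlop [10].

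**Dividing geometric weights:** Partitions with equal power sums go back to Prouhet [12]. The greedy division in Theorem 2 is known from repeated games [13]. Proposition 1 uses Lenstra's gap principle [14] and a Chebyshev test polynomial in the style of [15]. Our contribution is the two-sided link between such divisions and the optimal learning rate of convergence.

### A. Outline and Summary of Contributions

Under the model of Sec. III and the assumptions of Sec. IV-A, we prove the following.

- The optimal value of $\mathsf{Conv}$ is bounded above and below by a minimization over finite upload words (Sec. IV).
- For fixed $\alpha$, staleness can improve the exponent exactly when $\alpha\le1/C$, provided the clusters are large enough (Sec. V-A).
- For tuned $\alpha$, we give the exact exponent for every cluster count, cluster size and staleness bound (Sec. V-B).
- For unrestricted device data and staleness at least $I-1$, the exponent is $4/5$. We find the sharp dependence on $I$ at high accuracy. Job-dependent numbers of local steps do not improve the exponent (Sec. V-C).

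## III. System Model

### A. Setup and Overview

As in [1], tasks evolve independently once the schedule is fixed, so we drop the task index. There are $I=nC$ devices, in $C\ge2$ known clusters of $n\ge1$ devices. At aggregation index $g\ge0$, devices in cluster $c$ have loss $F_c^{(g)}$, and
$$F^{(g)}=\frac1C\sum_{c=1}^C F_c^{(g)}.$$
The losses are fixed in advance. The case $n=1$ imposes no cluster structure and is the general setting of [1].

### B. ML Model Training

**Definition 1 (Schedule).** Job $t\in\{0,\dots,G-1\}$ is run by device $i_t$ of cluster $c_t$. It starts from the global model with *read index* $\tau_t\ge0$, where $t-K\le\tau_t\le t$. A device holds one job at a time: if $t<t'$ and $i_t=i_{t'}$, then $\tau_{t'}>t$.

The tensor of [1] has $X_i^{g,t}=1$ exactly when $(i,g)=(i_t,\tau_t)$. Put $\bar m=\min\{K+1,I\}$. The definition gives the following.

**Fact 1.** The jobs with $\tau_t\le g\le t$ use distinct devices, and there are at most $\bar m$ of them. Hence at most $g+\bar m$ jobs have $\tau_t\le g$.

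Job $t$ sets $w^0=w^{(\tau_t)}$ and takes $e\ge1$ full-batch steps
$$w^\ell=w^{\ell-1}-\eta\big[\nabla F_{c_t}^{(\tau_t)}(w^{\ell-1})+\rho(w^{\ell-1}-w^0)\big].$$
With $\alpha\in(0,1)$ and $\lambda=1-\alpha$, the server sets
$$w^{(t+1)}=\lambda w^{(t)}+\alpha w^e. \tag{1}$$
The metric of [1] is the expectation of
$$\mathsf{Conv}=\frac1G\sum_{t=0}^{G-1}\big\|\nabla F^{(\tau_t)}(w^{(\tau_t)})\big\|^2 .$$

## IV. Convergence Analysis

### A. Assumptions and Definitions

**Assumption 1 (Boundedness).** $F^{(g)}\ge0$ and $F^{(0)}(w^{(0)})\le\Delta_0$.

**Assumption 2 (Smoothness).** Every $\nabla F_c^{(g)}$ is $\beta$-Lipschitz.

**Assumption 3 (Dissimilarity).** $\|\nabla F_c^{(g)}-\nabla F^{(g)}\|^2\le\delta$ everywhere.

**Assumption 4 (Concept Drift).** $F_c^{(g+1)}-F_c^{(g)}\le\Delta$ everywhere, where $\Delta\ge0$.

Assumption 4 is the one-sided drift of [1], measured per aggregation and without separating idle from active periods. The horizon and the drift enter through
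$$u=\beta(\Delta_0/G+\Delta).$$
Throughout, we assume $0<u\le\delta/2$ and $G\ge4C\bar m$.

**Definition 2 (Optimal Value).** A *design* is a possibly random schedule together with constants $e\ge1$, $\rho\ge0$ and $0<\eta\le1/(\beta+\rho)$. Let
$$\mathsf{Conv}^\star(\alpha)=\inf_{\text{designs}}\ \sup_{\text{instances}}\mathsf E[\mathsf{Conv}],\qquad \mathsf{Conv}^\star=\inf_{0<\alpha<1}\mathsf{Conv}^\star(\alpha).$$
Instances satisfy Assumptions 1–4 and may have any dimension.

The proof in [1] takes $\eta<1/(2\beta)$, which implies our stability condition when $\rho\le\beta$.

We write $a\lesssim b$ for inequality up to a constant, which is absolute unless stated otherwise. We write $a\cong b$ if
$$\min\{\delta,Gu,b\}\lesssim a\lesssim b.$$
For the rates in Sec. V, this is ordinary equality of order in two regimes:

- $\Delta=0$ and $G$ is large, so that $u=\beta\Delta_0/G$;
- $\Delta>0$ is small and $G\to\infty$, so that $u\to\beta\Delta$.

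### B. Upload Words and Device Scheduling

**Definition 3 (Upload Word).** A *word* is a sequence $W=(W_0,\dots,W_{m-1})$ of clusters, with $1\le m\le K+1$, in which each cluster occurs at most $n$ times. The index $j$ is the *age* of the upload, so $W_0$ uploads last. Define
$$P_c(\lambda)=\sum_{j:W_j=c}\lambda^j,\qquad \omega=1-\lambda^m,\qquad p_c=\frac{\alpha P_c(\lambda)}{\omega},\qquad d=\sum_c\Big|p_c-\frac1C\Big|.$$
We call $\omega$ the *mass*, the probability vector $p$ the *shares*, and $d$ the *imbalance*.

In a *round* with word $W$, $m$ distinct devices download the current model $w=w^{(g)}$, take one step, and upload in the order $W_{m-1},\dots,W_0$. By (1), the result is
$$w-\eta\,\omega\sum_c p_c\nabla F_c^{(g)}(w). \tag{2}$$
An *epoch* consists of $R\le C$ rounds of a common length $m$, with shares $p^1,\dots,p^R$. Its cumulative imbalances are $Z^k=\sum_{l\le k}(p^l-\mathbf 1/C)$.

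**Lemma 1 (Epoch Schedules).** Run independent, identically distributed epochs with $\mathsf E Z^R=0$ and all shares at most $\chi/C$. Suppose that, for all vectors $\xi_c$ with $\sum_c\xi_c=0$ and $\|\xi_c\|\le1$,
$$\mathsf E\Big\|\sum_cZ_c^k\xi_c\Big\|^2\le A\quad(k<R),\qquad \mathsf E\Big\|\sum_cZ_c^R\xi_c\Big\|^2\le B.$$
If $h=\eta\beta\omega\le1/(64\chi R)$, then
$$\mathsf E[\mathsf{Conv}]\lesssim mu/h+h^2A\delta+hB\delta/R.$$

*Proof.* See Appendix A. ∎

An arbitrary schedule also contains words. Let $0=g_0<g_1<\cdots$ be its distinct read indices. *Block* $b$ consists of the jobs $g_{b-1}\le t<g_b$. Each has $\tau_t\le g_{b-1}\le t$, so by Fact 1 the block spells a word. Denote its length, mass and imbalance by $m_b,\omega_b,d_b$. Note that $\sum_b m_b\le G$.

### C. Model Performance Characterization

The next lemma forces any accurate run to make substantial progress while keeping its weights balanced. Let $v_c=\mathbf e_c-\mathbf 1/C\in\mathbb R^C$.

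**Lemma 2 (Hard Instance).** Let $\theta>0$ satisfy $\theta^2\delta\le\min\{\delta,Gu/4\}$. There is an instance in dimension $C+1$, independent of $\alpha$ and of the design, with convex global losses and bounded gradients, that has the following property. For every run with $\mathsf{Conv}<\theta^2\delta/8$, there are $s\in(0,1]$ and vectors $x_g\in\mathbb R^C$ such that
$$\sum_t\|x_{\tau_t}\|^2\le G\theta^2,\qquad \sum_b s\,\omega_b\ge\frac{Gu}{30\theta^2\delta}, \tag{3}$$
and, for all $g\le g'\le G$,
$$s^2\Big\|\sum_{t=g}^{g'-1}\alpha\lambda^{g'-1-t}v_{c_t}\Big\|^2\le3\Big(\|x_g\|^2+\|x_{g'}\|^2+\alpha\sum_{t=g}^{g'-1}\|x_{\tau_t}\|^2\Big). \tag{4}$$

*Proof.* See Appendix B. ∎

**Theorem 1 (Optimal Scheduling).** For $a=1,2$, let
$$\Phi_a(\alpha)=\min_W\Big\{\frac{mu}{\omega}+\big(m^ad^2\delta u^2\big)^{1/3}\Big\}.$$
With constants depending only on $C$,
$$\min\{\delta,Gu,\Phi_1(\alpha)\}\lesssim\mathsf{Conv}^\star(\alpha)\lesssim\Phi_2(\alpha).$$

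*Proof.* For the upper bound, fix a word and let an epoch run its $C$ cyclic relabelings. Then $Z^C=0$ and $\|Z^k\|_1\le Cd$. Apply Lemma 1 with $R=\chi=C$, $A=C^2d^2$, $B=0$ and
$$h=\min\big\{\omega/(64C^2),\ (mu/(d^2\delta))^{1/3}\big\}.$$

For the lower bound, fix any $0<\Phi\le\Phi_1(\alpha)$ and take
$$\theta^2\delta=\min\big\{\delta,\ Gu/4,\ \Phi/(200C^{1/3})\big\}.$$
Suppose a run on the instance of Lemma 2 has $\mathsf{Conv}<\theta^2\delta/8$. For block $b$, the left side of (4) is at least $(s\omega_bd_b)^2/C$. Each endpoint of a block is a read index, so summing gives
$$\sum_b(s\omega_bd_b)^2\le9CG\theta^2.$$
By the definition of $\Phi_1$, each block satisfies
$$\omega_b\le2m_bu/\Phi\qquad\text{or}\qquad d_b^{-2}\le8m_b\delta u^2/\Phi^3.$$
Sum directly over blocks of the first kind, and apply Cauchy–Schwarz to the rest. With $\nu=\theta^2\delta/\Phi$, this gives
$$\sum_bs\omega_b\le\frac{Gu}{\Phi}\big(2+9\sqrt{C\nu}\big).$$
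Now (3) implies $1\le60\nu+270\sqrt C\,\nu^{3/2}$, which is false for $\nu\le1/(200C^{1/3})$. ∎

**Interpretation of Results:**

- The first term of $\Phi_a$ is the cost of using $m$ uploads to obtain mass $\omega$. The second is the cost of dividing that mass unevenly.
- $\Phi_1$ and $\Phi_2$ differ by a factor of at most $\bar m^{1/3}$, which does not affect exponents for a fixed network.
- The lower bound holds for every run on one instance. Randomization, adaptive scheduling and knowledge of the losses cannot evade it.
- Only words that occur as blocks enter the proof. A schedule with consecutive read indices has $m_b=1$ and $d_b\ge1$, so its exponent is at most $2/3$.

## V. Optimization of Weight and Staleness

### A. Fixed Aggregation Weight

**Theorem 2 (Weight Threshold).** The following hold with constants depending only on $C$ and $\alpha$.

(a) If $\alpha>1/C$, then $\mathsf{Conv}^\star(\alpha)\cong\delta^{1/3}u^{2/3}$ for all $n$ and $K$.

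(b) If $\alpha\le1/C$, then for every integer $1\le m\le\min\{n,K+1\}$,
$$\mathsf{Conv}^\star(\alpha)\lesssim m\big(u+\lambda^{2m/3}\delta^{1/3}u^{2/3}\big).$$

(c) If $\alpha$ is rational with denominator $q$, then for all $n$ and $K$,
$$\mathsf{Conv}^\star(\alpha)\gtrsim\min\big\{\delta,\ Gu,\ u\log(\delta/u)+q^{-2K/3}\delta^{1/3}u^{2/3}\big\}.$$

In particular, if $\alpha\le1/C$ is rational and $\min\{n,K+1\}\ge\alpha^{-1}\log(\delta/u)$, then
$$\mathsf{Conv}^\star(\alpha)\cong u\log(\delta/u).$$

*Proof.* (a) Cluster $W_0$ has share at least $\alpha$, so every word has $d\ge2(\alpha-1/C)$. A one-letter word gives the matching bound on $\Phi_2$.

(b) Place the weights $\alpha\lambda^j$, for $j=0,\dots,m-1$, into $C$ bins of capacity $1/C$. Before step $j$, the total free capacity is $\lambda^j$. Some bin therefore has room $\lambda^j/C\ge\alpha\lambda^j$. At the end, the free capacities are nonnegative and sum to $\lambda^m$. Thus $\omega d\le2\lambda^m$. Use $\omega\ge\alpha$ in Theorem 1.

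(c) For $c=W_{m-1}$ and $c'\ne c$, the integer polynomial $P_c-P_{c'}$ is monic. It has no rational root in $(0,1)$, so its value at $\lambda$ has modulus at least $q^{1-m}$. Hence $d\ge q^{-m}$ and
$$\Phi_1\ge\min_{m\le K+1}\big\{mu+(q^{-2m}\delta u^2)^{1/3}\big\}.$$
The second term is always $\gtrsim q^{-2K/3}\delta^{1/3}u^{2/3}$. If $q^{4m}\ge\delta/u$, the first term is $\gtrsim u\log(\delta/u)$. Otherwise the second is at least $u(\delta/u)^{1/6}\gtrsim u\log(\delta/u)$.

For the last claim, take $m=\lceil\alpha^{-1}\log(\delta/u)\rceil$ in (b). ∎

Thus, for rational $\alpha\le1/C$ and $n>K$, the coefficient of $u^{2/3}$ decreases exponentially in $K$, and no faster. Logarithmic staleness is necessary for the rate $u\log(\delta/u)$.

### B. Tuned Aggregation Weight

Call a word *exact* if $d=0$ for some $\alpha\in(0,1)$.

Let $\kappa_W$ be the largest integer such that all differences $P_c-P_{c'}$ are divisible by $(1-\lambda)^{\kappa_W}$. Equivalently, it is the largest integer such that
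$$\sum_{j:W_j=c}j^k\quad\text{is independent of }c\text{ for }0\le k<\kappa_W,$$
with $0^0=1$. Put $\kappa=\max_W\kappa_W$. This depends only on $(C,n,K)$.

**Theorem 3 (Exact Exponent).** With constants depending only on $C$ and $n$,
$$\mathsf{Conv}^\star\cong\begin{cases}u&\text{if an exact word exists},\\[2pt] \delta^{\frac1{2\kappa+3}}\,u^{\frac{2\kappa+2}{2\kappa+3}}&\text{otherwise.}\end{cases}$$

*Proof.* There are finitely many words, and $\alpha\le\omega\le m\alpha$ with $m\le nC$. So both $\Phi_1$ and $\Phi_2$ have order
$$u/\alpha+\big(\min_Wd^2\,\delta u^2\big)^{1/3}.$$
This settles the first case.

In the second case, $d/\alpha^{\kappa_W}$ extends to a continuous positive function on $[0,1]$ for each word. It is positive at $0$ by the definition of $\kappa_W$, and at $1$ because the shares concentrate on $W_0$. Hence $\min_Wd$ has order $\alpha^\kappa$, uniformly in $\alpha$. Up to constants, the minimum of $u/\alpha+(\alpha^{2\kappa}\delta u^2)^{1/3}$ is attained at $\alpha=(u/\delta)^{1/(2\kappa+3)}$. ∎

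Prouhet's coloring of $0,\dots,C^k-1$ by base-$C$ digit sum modulo $C$ has equal power sums in all degrees below $k$ [12]. So $\kappa\ge k$ when $n\ge C^{k-1}$ and $K\ge C^k-1$. In the other direction, bounded cluster size prevents exponent $1$ in large networks.

**Proposition 1 (Bounded Clusters).** For every $K$, we have $\kappa\le4\sqrt n$. If $C>2(2n)^{4n^2}$, no word is exact, so the optimal exponent is at most $1-1/(8\sqrt n+3)$.

*Proof.* See Appendix C. ∎

### C. Devices with Unrestricted Data

The optimization in [1] also chooses the number of local steps of each job. These numbers might be expected to compensate for the unequal weights. Part (b) shows that they cannot improve the exponent.

**Theorem 4 (The 4/5 Barrier).** Let $n=1$. The following hold with absolute constants.

(a) If $K\ge I-1$ and $u\le\delta/I^7$, then
$$\mathsf{Conv}^\star\cong I^{3/5}\delta^{1/5}u^{4/5}.$$
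The upper bound needs only $u\le\delta/I^2$.

(b) Allow every job its own number of local steps. There is an instance on which every run, for every $K$ and all admissible constants $\alpha,\eta,\rho$, satisfies
$$\mathsf{Conv}\gtrsim\min\{Gu,\ I^{-1/5}\delta^{1/5}u^{4/5}\}.$$

*Proof.* See Appendix D. ∎

## VI. Worked Examples

Theorem 3 gives the following optimal exponents of $u$.

| Network | Staleness | Word | Exponent |
|---|---|---|---|
| any | $K<C-1$ | $1$ | $2/3$ |
| $n=1$ | $K\ge C-1$ | $1,\dots,C$ | $4/5$ |
| $n=2$, $C\ge3$ | $C-1\le K<2C-1$ | $1,\dots,C$ | $4/5$ |
| $n=2$, $C\ge3$ | $K\ge2C-1$ | $1,\dots,C,C,\dots,1$ | $6/7$ |
| $n\ge2$, $C=2$ | $K\ge2$ | $1,2,2$ | $1$ |
| $n\ge9$, $C\in\{3,4\}$ | $K\ge C+9$ | see (5) | $1$ |

*1) Missing or single devices:* If $K<C-1$, every word omits a cluster. No word is exact, and $\kappa=0$. If $n=1$, a word containing every cluster assigns them distinct powers of $\lambda$. It is not exact and has $\kappa_W=1$.

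*2) Pairs:* Suppose $n=2$, $C\ge3$, and a word is exact. Write $P_c=\lambda^{a_c}+\lambda^{b_c}$ with $a_c<b_c\le\infty$ and $a_1<\dots<a_C$. Equal sums force $b_C<\dots<b_1$. The ages $a_{C-1},a_C,b_C,b_{C-1}$ are then four consecutive integers. This gives $1+\lambda^3=\lambda+\lambda^2$, which has no solution in $(0,1)$.

Disjoint pairs cannot agree in both sum and sum of squares, so $\kappa\le2$. Reaching $\kappa=2$ needs all $2C$ devices, and the palindrome attains it.

*3) Exact words:* At $\alpha=(3-\sqrt5)/2$ we have $1=\lambda+\lambda^2$, so the word $1,2,2$ is exact.

Next let $\lambda^2+\lambda^3=1$, so $\alpha\approx0.245$. Then $\lambda^5=1-\lambda$, and cubing gives $\lambda^{14}=4\lambda-3$. Hence $\sum_{j<14}\lambda^j=4$ and
$$1=\lambda+\lambda^5=\lambda^2+\lambda^3=\lambda^4+\sum_{j=6}^{13}\lambda^j. \tag{5}$$
This is an exact word for four clusters. Dropping the first class and dividing by $\lambda$ gives one for three.

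## VII. Conclusion

We determined the best convergence exponents that device scheduling can obtain from the aggregation rule of [1]. With unrestricted device data the limit is $4/5$. With replicated data it is set by how evenly a geometric progression can be divided.

These results count aggregations rather than elapsed time, and the upper bounds use exact gradients. The barriers concern a constant weight and learning rate: a full round with weights $1,\frac12,\dots,\frac1I$ would reproduce synchronous gradient descent. We have not determined which $C\ge5$ admit exact words, or whether the order $\sqrt n$ in Proposition 1 is attained.

## Appendix A: Proof of Lemma 1

Dividing the losses and $\rho$ by $\beta$, and multiplying $\eta$ by $\beta$, leaves the iterates unchanged. It divides $\mathsf{Conv}$, $u$ and $\delta$ by $\beta^2$. We therefore take $\beta=1$ in all appendices.

Put $N=Rm$ and $\bar h=Rh\le1/(64\chi)$, and note that $\chi\ge1$. Condition on the start of an epoch, at index $g$ with model $w$. Define
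$$f=\nabla F^{(g+N)}(w),\qquad \xi_c=\nabla F_c^{(g+N)}(w)-f,$$
$$\sigma_c=F_c^{(g)}(w)+N\Delta-F_c^{(g+N)}(w)\ge0,\qquad \sigma=\frac1C\sum_c\sigma_c.$$

**Drift.** For $g\le g'\le g+N$, the function $F_c^{(g')}+(g+N-g')\Delta-F_c^{(g+N)}$ is nonnegative and $2$-smooth. Its value at $w$ is at most $\sigma_c$. Therefore
$$\|\nabla F_c^{(g')}(w)-\nabla F_c^{(g+N)}(w)\|^2\le4\sigma_c. \tag{6}$$

**Displacement.** Let $w_k$ be the model after $k$ rounds and let $y_k=\sum_cZ_c^k\xi_c$. By (2),
$$w_k=w-h\Big(kf+y_k+\sum_{l\le k}\varepsilon_l\Big),$$
where
$$\varepsilon_l=\sum_cp_c^l\big[\nabla F_c^{(g+(l-1)m)}(w_{l-1})-\nabla F_c^{(g+N)}(w)\big].$$
Put $V=\max_{k<R}\mathsf E\|w_k-w\|^2$. Jensen's inequality, smoothness and (6) give $\mathsf E\|\varepsilon_l\|^2\le\mathcal E:=2V+8\chi\sigma$. Also,
$$V\le3\bar h^2\|f\|^2+3h^2A\delta+3\bar h^2\mathcal E.$$
Solving these inequalities gives
$$V\le4\bar h^2\|f\|^2+4h^2A\delta+32\bar h^2\chi\sigma,\qquad \mathcal E\le8\bar h^2\|f\|^2+8h^2A\delta+9\chi\sigma.$$
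Each model read during the epoch thus has expected squared gradient norm at most
$$3(\|f\|^2+V+4\sigma)\lesssim\|f\|^2+\sigma+h^2A\delta. \tag{7}$$

**Descent.** Since $\mathsf Ey_R=0$, smoothness gives
$$\begin{aligned}\mathsf EF^{(g+N)}(w_R)&\le F^{(g+N)}(w)-\tfrac{\bar h}2\|f\|^2+\tfrac{\bar h}2\mathcal E+\tfrac32\big(\bar h^2\|f\|^2+\bar h^2\mathcal E+h^2B\delta\big)\\&\le F^{(g)}(w)+N\Delta-\tfrac{\bar h}4\big(\|f\|^2+\sigma\big)+8\bar hh^2A\delta+2h^2B\delta .\end{aligned}$$
The last line uses $F^{(g+N)}(w)=F^{(g)}(w)+N\Delta-\sigma$ and $9\bar h\chi\le1/2$.

Complete the last epoch, which extends the run to at most $2G$ aggregations. Telescoping and using $F^{(g)}\ge0$ shows that the average of $\mathsf E(\|f\|^2+\sigma)$ over epochs is
$$\lesssim Nu/\bar h+h^2A\delta+h^2B\delta/\bar h.$$
Together with (7), this proves the lemma. ∎

## Appendix B: Proof of Lemma 2

**The instance.** Put $\zeta^2=\delta/2$, $\epsilon=\theta\zeta$ and $L_g=(\Delta_0+g\Delta)/\epsilon$. Start at the origin of $\mathbb R^C\times\mathbb R$, with losses
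$$F_c^{(g)}(z,y)=H(z)-\zeta\langle v_c,z\rangle+\varphi(L_g-y)-2\epsilon^2\cos\Big(\frac y{2\epsilon}+\frac{2\pi c}C\Big).$$
Here $H(0)=\varphi(0)=0$, $\nabla H$ is the projection onto the ball of radius $\zeta$, and $\varphi'(t)=\min\{\epsilon,t_+/2\}$.

The linear and cosine terms average to zero over $c$. So $F^{(g)}=H(z)+\varphi(L_g-y)$, which is convex and nonnegative. The local losses are $1$-smooth, have bounded gradients, and have dissimilarity at most $\zeta^2+\epsilon^2\le\delta$. Since $\varphi$ is $\epsilon$-Lipschitz, the initial loss is at most $\Delta_0$ and the drift is at most $\Delta$.

**The first $C$ coordinates.** Write $z=\zeta x$, and let $x_g$ be the value at index $g$. Put
$$r=1-\eta(1+\rho)\in[0,1),\qquad s=\eta\sum_{\ell=0}^{e-1}r^\ell\in(0,1].$$
Inside the unit ball, the local displacement from $x$ obeys $D^\ell=rD^{\ell-1}+\eta(v_c-x)$. All local iterates lie between $x$ and $v_c$, so they remain in the ball. The output is $(1-s)x+sv_c$, and hence
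$$x_{t+1}=\lambda x_t+\alpha\big[(1-s)x_{\tau_t}+sv_{c_t}\big].$$
Unrolling gives
$$s\sum_{t=g}^{g'-1}\alpha\lambda^{g'-1-t}v_{c_t}=x_{g'}-\lambda^{g'-g}x_g-\sum_{t=g}^{g'-1}\alpha\lambda^{g'-1-t}(1-s)x_{\tau_t}. \tag{8}$$
The weights in the last sum lie in $[0,\alpha]$ and total at most $1$. This proves (4).

**The last coordinate.** The local displacement from $y$ is obtained by iterating
$$T(D)=(1-\eta\rho)D-\eta\,\partial_yF_c^{(g)}(y+D)$$
from $0$. This map is nondecreasing because $r\ge0$.

At some $D^*\in[0,4\pi\epsilon]$, the cosine term has derivative $\epsilon$. There $\partial_yF_c^{(g)}\ge0$, so $T(D^*)\le D^*$. All displacements are therefore at most $D^*<13\epsilon$.

Since $\partial_yF_c^{(g)}\ge-2\epsilon$, each displacement satisfies
$$T(D)\le rD+\eta(D+2\epsilon)\le rD+15\eta\epsilon.$$
So a job increases $y$ by at most $15\epsilon s$. By (1), block $b$ raises the largest $y$-coordinate of a read model by at most $15\epsilon s\omega_b$.

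**Consequences of accuracy.** Suppose $\mathsf{Conv}<\theta^2\delta/8=\epsilon^2/4$. The identity
$$\|\nabla F^{(g)}(w^{(g)})\|^2=\zeta^2\|x_g\|^2+\varphi'(L_g-y_g)^2$$
gives the first part of (3).

By Fact 1, at least $G/4$ jobs have read index at least $G/2$. One of these indices $g$ has gradient norm below $\epsilon$, so
$$y_g>L_g-2\epsilon\ge\frac{Gu}{2\epsilon}-2\epsilon.$$
It follows that
$$\sum_bs\omega_b\ge\frac{Gu}{15\theta^2\delta}-\frac2{15}\ge\frac{Gu}{30\theta^2\delta}.\qquad∎$$

## Appendix C: Proof of Proposition 1

**The bound on $\kappa$.** Take a word with $\kappa_W=\kappa\ge1$, and put $k=\lceil\kappa/2\rceil$. With $T_k$ the Chebyshev polynomial, let
$$Q(x)=\frac{1-T_k(1-2x/m)}{2k^2x/m}.$$
At $x=m\sin^2\phi$, this equals $\sin^2(k\phi)/(k^2\sin^2\phi)$. Hence $Q(0)=1$, and $0\le Q(x)\le\min\{1,m/(k^2x)\}$ on $(0,m]$.

The polynomial $Q^2$ has degree $2k-2<\kappa$. Its sum over the ages of a cluster is therefore the same for all clusters, and is at least $1$ for $W_0$. Comparing with an integral,
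$$C\le\sum_{j<m}Q(j)^2\le1+\frac{2m}{k^2}\le1+\frac{2nC}{k^2}.$$
So $k^2\le4n$ and $\kappa\le4\sqrt n$.

**Exact words.** Suppose $C>2(2n)^{4n^2}$ and a word is exact at $\lambda\in(0,1)$. Every cluster occurs, so $m\ge C\ge2n$. As a root of a monic difference $P_c-P_{c'}$, $\lambda$ is an algebraic integer. Let $\lambda_1,\dots,\lambda_D$ be its conjugates, and put
$$\mathcal H=\prod_k\max\{1,|\lambda_k|\}^{1/D}.$$
We use twice that the norm of a nonzero algebraic integer has modulus at least $1$.

First, $1-\lambda^m=C(1-\lambda)P_1(\lambda)$. Taking norms gives
$$\mathcal H^m\ge C/2.$$

Second, fix $c\ne1$, and let $a<b$ be consecutive exponents of $P_c-P_1$. Write this polynomial as $U(z)+z^bV(z)$ with $\deg U=a$. Since it vanishes at every $\lambda_k$,
$$|V(\lambda_k)|\le\begin{cases}2n&|\lambda_k|\le1,\\ 2n|\lambda_k|^{a-b}&|\lambda_k|>1.\end{cases}$$
If $V(\lambda)\ne0$, taking norms gives $\mathcal H^{b-a}\le2n$, and so
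$$b-a\le\Gamma:=\frac{m\log(2n)}{\log(C/2)}.$$

Now cut $P_c-P_1$ at every gap longer than $\Gamma$. Each piece vanishes at $\lambda>0$, so it contains terms of both signs. Every exponent of $P_c$ is thus within $n\Gamma$ of an exponent of $P_1$.

The exponents of all clusters cover $0,\dots,m-1$, so $m\le n(2n\Gamma+1)$. Since $n\le m/2$, this gives $\log(C/2)\le4n^2\log(2n)$, a contradiction. ∎

## Appendix D: Proof of Theorem 4

### A. Upper Bound in (a)

Let an epoch consist of a uniformly random permutation of the devices followed by its reverse. Then $m=I$, $R=2$ and $\mathsf EZ^2=0$. Choose
$$a:=\alpha I=\tfrac12(I^2u/\delta)^{1/5}\le\tfrac12,\qquad \eta=1/256.$$
Since $\sum_{j<I}\lambda^j\ge I/2$, we may take $\chi=2$, and $a/512\le h\le a/256$.

For centered vectors of norm at most $1$, a uniform permutation $W$, and any real $b_j$ and $b$, expanding the square gives
$$\mathsf E\Big\|\sum_jb_j\xi_{W_j}\Big\|^2\le2\sum_j(b_j-b)^2.$$
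We have $|\lambda^j-1|\le a$. Moreover, $\lambda^j+\lambda^{I-1-j}$ is within $a^2$ of the constant $2-\alpha(I-1)$. Lemma 1 therefore applies with $A=8a^2/I$ and $B=8a^4/I$, and gives
$$\mathsf E[\mathsf{Conv}]\lesssim Iu/a+a^4\delta/I\lesssim I^{3/5}\delta^{1/5}u^{4/5}.$$

### B. Lower Bound in (a)

Apply Lemma 2 with
$$\theta^2\delta=c_0\min\{Gu,\ I^{3/5}\delta^{1/5}u^{4/5}\},$$
where $c_0$ is a small absolute constant. Then $\theta^2\le I^{-5}$. Suppose a run has $\mathsf{Conv}<\theta^2\delta/8$.

**Windows.** Sort the read indices, with multiplicity, as $b_0\le\dots\le b_{G-1}$. Fact 1 and $\tau_t\le t$ give $k-I+1\le b_k\le k$. Put
$$\mu=\min\{1,\alpha I\},\qquad \ell=\lceil\min\{I/4,1/\alpha\}\rceil,$$
so that $\mu/4\le\alpha\ell\le2$.

For $0\le k<G-\ell$, the window $[b_k,b_{k+\ell})$ has length $N_k<5I/4$. Each job lies in at most $\ell$ windows. Telescoping gives $\sum_kN_k\ge\ell(G-\ell-I+1)\ge\ell G/2$.

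Let $z_k=\sum_t\lambda^{b_{k+\ell}-1-t}v_{c_t}$, summed over window $k$. Summing (4) over windows and using (3) gives
$$\alpha^2s^2\sum_k\|z_k\|^2\le12G\theta^2. \tag{9}$$

**Imbalance of a window.** Let $q_i$ be the sum of $\lambda^j$ over the ages $j$ of device $i$'s jobs in window $k$. Then
$$\|z_k\|^2=\frac1I\sum_{i<i'}(q_i-q_{i'})^2.$$
Put $a=\lfloor I/2\rfloor\ge I/3$. A device with $q_i>\lambda^a$ has either a job of age below $a$ or two jobs of age at least $a$. There are at most $a+(N_k-a)_+/2\le7I/8$ such devices.

At least $I/8$ devices therefore have $q_i\le\lambda^a$. Since $q\mapsto(q-\lambda^a)_+^2$ is superadditive on $[0,\infty)$,
$$\|z_k\|^2\ge\frac18\sum_i(q_i-\lambda^a)_+^2\ge\frac18\sum_{j<N_k}(\lambda^j-\lambda^a)_+^2.$$
For $j\le\mu/(6\alpha)$, we have $\lambda^j-\lambda^a\ge\frac56(1-\exp(-\alpha I/6))\gtrsim\mu$. The window has at least $\min\{N_k,\mu/(6\alpha)\}\ge N_k\mu/(8\alpha I)$ such ages. Thus $\|z_k\|^2\gtrsim N_k\mu^3/(\alpha I)$, and (9) yields
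$$s^2\mu^4\lesssim I\theta^2.$$

**Conclusion.** If $\alpha I\le1$, then $(\alpha s)^4\le\alpha^4s^2\lesssim\theta^2/I^3$. Otherwise $(\alpha s)^4\lesssim I^2\theta^4\le\theta^2/I^3$. Since $\sum_b\omega_b\le\alpha G$, (3) gives
$$\frac u{\theta^2\delta}\lesssim\alpha s\lesssim(\theta^2/I^3)^{1/4}.$$
So $\theta^2\delta\gtrsim I^{3/5}\delta^{1/5}u^{4/5}$, a contradiction for small $c_0$.

### C. Proof of (b)

We modify the instance of Appendix B so that it detects extra local steps. Set $\zeta^2=\delta/10$ and $\epsilon=\theta\zeta$, and let $\nabla H$ project onto the ball of radius $2\zeta$. Use three copies of the variable $z$, numbered $0,1,2$. In copy $j\in\{1,2\}$, replace $H$ by $H/2$ in the loss of device $j$ only. The dissimilarity is at most $9\zeta^2+\epsilon^2\le\delta$, and the other assumptions hold as before.

A job with $e$ steps acts as in Appendix B, with its own value of $s$. The exception is device $j$ in copy $j$, which returns
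$$(1-s'/2)x+s'v_j,\qquad s'=\eta\sum_{\ell<e}(r+\eta/2)^\ell\le2.$$
In each copy, the normalized iterates stay in the ball of radius $2$. For $e\ge2$,
$$s'-s\ge\frac{\eta^2}2\sum_{\ell=1}^{e-1}\ell r^{\ell-1}\ge\frac{\eta^2}2\Big(\sum_{\ell<\lfloor e/2\rfloor}r^\ell\Big)^2\ge\frac{s^2}{18}. \tag{10}$$

Take $\theta^2\delta=c_0\min\{Gu,I^{-1/5}\delta^{1/5}u^{4/5}\}$, and suppose $\mathsf{Conv}<\epsilon^2/4$. In a block, put $q_i=\alpha\lambda^ks$ if device $i$ has a job of age $k$, and $q_i=0$ otherwise. Define $q_1',q_2'$ in the same way using $s'$.

The last step of Appendix B shows that the squared norms of the normalized reads total $\lesssim G\theta^2$ in each copy, and that
$$\sum_b\sum_iq_i\gtrsim\frac{Gu}{\theta^2\delta}. \tag{11}$$

Identity (8) holds in each copy with job-dependent coefficients, and the factors $1-s$ and $1-s'/2$ lie in $[0,1]$. It gives numbers $R_b$ with $\sum_bR_b^2\lesssim G\theta^2$ such that $|q_i-q_{i'}|\le R_b$ throughout block $b$. This bound also holds with $q_j$ replaced by $q_j'$, for either $j=1$ or $j=2$. In particular, $q_j'-q_j\le2R_b$.

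We claim that $\min_iq_i^2\le36R_b$.

- If device $1$ or $2$ is absent, the minimum is zero.
- If some $j\in\{1,2\}$ takes at least two steps, (10) gives $q_j^2\le18(q_j'-q_j)\le36R_b$.
- If both take one step, the later upload has weight $q\le\alpha$ and the earlier has weight at most $\lambda q$. So $q^2\le\alpha q\le R_b$.

Hence every $q_i\le\min\{1,6\sqrt{R_b}+R_b\}\le7\sqrt{R_b}$. By Hölder's inequality and $m_b\le I$,
$$\sum_b\sum_iq_i\le7\sum_bm_b\sqrt{R_b}\le7G^{3/4}\Big(I\sum_bR_b^2\Big)^{1/4}\lesssim G(I\theta^2)^{1/4}.$$
With (11), this gives $\theta^2\delta\gtrsim I^{-1/5}\delta^{1/5}u^{4/5}$, a contradiction for small $c_0$. ∎
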